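# Understanding What Log-Determinant Information Objectives Learn: A Collapse and Optimal Code Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-determinant (LogDet) information measures are used as training losses in submodular representation learning. Recent work interprets their values at a given embedding through generalized variance and Mahalanobis separation. We determine the embeddings that minimize them.

For every kernel, dimension and list of class sizes, collapsing each class onto a random member does not increase the expected Total Information, Mutual Information or Total Correlation. For the cosine kernel, we find all minimizers of Total Information plus Total Correlation, with any number of classes and any imbalance, and show that every second-order critical point is one of them. For the RBF kernel, we prove a class-separation bound that does not depend on the imbalance.

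Our main theorem concerns the many-body problem that remains after collapse. Every sharp spherical configuration maximizes the determinant of the RBF kernel matrix, for every ridge and every temperature outside a compact interval. Examples include the cross-polytope, the $E_8$ roots and the minimal vectors of the Leech lattice. This is a determinantal counterpart of the Cohn–Kumar theorem for pair energies. Optimality for pair energies is not enough to imply it: the 600-cell minimizes all of them but can fail to maximize the determinant.

## 1 Introduction

A representation-learning loss is often understood through the geometry of its minimizers. For cross-entropy and supervised contrastive learning with few balanced classes, this geometry is *neural collapse*: each class shrinks to a point, and the points form a regular simplex [5, 6, 7]. Under heavy imbalance, rare classes can merge [8, 9]. When classes outnumber dimensions, the cross-entropy problem becomes a packing problem in the zero-temperature limit [10]. Determining the optimal geometry of contrastive losses in this regime is listed as open in [9].

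Submodular information measures [4] offer a set-based alternative, developed for long-tailed and few-shot recognition in SCORE [2] and SMILe [3]. Iyer, Pham and Majee [1] asked which geometry these losses induce. They related LogDet Total Information to generalized variance and, under a covariance approximation, LogDet Mutual Information to Mahalanobis separation. These relations describe the loss at a given embedding. They leave open the question of this paper: *which embeddings does a LogDet objective select?*

The closest results concern other objectives. The coding-rate loss of [11, 12] also uses log-determinants, but its weighting spreads each class over a subspace. For a linear kernel with one vector per class, maximizing a determinant is a solved signal-design problem [14]. For nonlinear kernels it is the maximum-entropy design problem [18]. The theorem of Cohn and Kumar [19] gives exact optima on the sphere for sums over pairs of points, whereas a determinant couples all points at once.

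**Contributions.**

1. **A collapse inequality for every kernel.** Randomly collapsing the classes does not increase any LogDet information measure in expectation. With the RBF kernel, every minimizer is collapsed (Theorem 1).
2. **A complete solution for the cosine kernel.** We describe all minimizers of Total Information plus Total Correlation and rule out spurious local minima, for arbitrary class sizes and any number of classes (Theorem 2).
3. **Separation under arbitrary imbalance.** At low temperature, RBF minimizers are nearly optimal spherical codes, uniformly in the class sizes (Theorem 3).
4. **Determinantal optimality of sharp configurations.** These configurations maximize the RBF determinant at low and at high temperature (Theorem 4). This identifies exact minimizers with far more classes than dimensions (Corollary 5). The same statement fails for the 600-cell (Proposition 6).

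## 2 Background and Preliminaries

### 2.1 Representation Learning

A finite sample set $V$ is partitioned into $K\ge2$ classes $C_1,\dots,C_K$ of sizes $n_c\ge1$. As is usual in the study of neural collapse [6, 7, 8], the embeddings $Z=(z_i)_{i\in V}$ are free variables.

Similarity is measured by a real positive semidefinite kernel with $k(z,z)=1$. Our main examples live on the unit sphere $\mathbb S^{d-1}$, with $d\ge2$. In terms of $t=\langle z,z'\rangle$, they are the **cosine kernel** $k=t$ and the **RBF kernel**
$$k_\tau(t)=e^{(t-1)/\tau}=\exp\big(-\|z-z'\|^2/(2\tau)\big).$$
We call the squared bandwidth $\tau>0$ the temperature.

### 2.2 LogDet Information Measures

For $A\subseteq V$, let $S_A=[k(z_i,z_j)]_{i,j\in A}$. Given a ridge $\lambda>0$, put
$$f(A)=\log\det(I+S_A/\lambda).$$
This differs from the function $\log\det(S_A+\lambda I)$ of [2] by a term that does not depend on $Z$. Total Information, Mutual Information and Total Correlation are
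$$TI=\sum_c f(C_c),\qquad I_f(A;B)=f(A)+f(B)-f(A\cup B),\qquad TC=TI-f(V).$$

### 2.3 Sharp Configurations

A finite subset of the sphere is an *$s$-design* if its average of every polynomial of degree at most $s$ equals the spherical average. It is *sharp* if, for some $m$, exactly $m$ inner products occur between distinct points and it is a $(2m-1)$-design. Examples include:

- centered regular simplices with at most $d+1$ points;
- regular polygons, cross-polytopes and the icosahedron;
- the 240 roots of $E_8$ and the 196560 minimal vectors of the Leech lattice.

Cohn and Kumar [19, Theorem 1.2] proved that sharp configurations and the 600-cell are *universally optimal*. That is, among configurations of the same size, they minimize $\sum_{a\ne b}F(\langle u_a,u_b\rangle)$ whenever $F$ and all its derivatives are nonnegative on $[-1,1)$.

## 3 A Unified View of LogDet Objectives

### 3.1 A Generic Objective

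We study
$$\mathcal L(Z)=w_{\rm TI}\,TI+w_{\rm MI}\sum_{a<b}I_f(C_a;C_b)+w_{\rm TC}\,TC,$$
where the weights are nonnegative and not all zero. The case $w_{\rm TC}=0$ is the generic objective of [1], with the ridge of [2].

We measure the spread of class $c$ by
$$v_c=\sum_{\{i,j\}\subseteq C_c}\big(1-k(z_i,z_j)^2\big)$$
and call the class *collapsed* if $v_c=0$. For the RBF kernel, this means that all its embeddings equal one *prototype* $u_c$. For the cosine kernel, it means that they equal $\pm u_c$.

When every class is collapsed, $TI=\sum_c\log(1+n_c/\lambda)$. With $\gamma_c=n_c/(n_c+\lambda)$, Sylvester's determinant identity gives
$$I_f(C_a;C_b)=-\log\big(1-\gamma_a\gamma_b\,k(u_a,u_b)^2\big),\qquad TC=-\log\det\Gamma,\tag{1}$$
where $\Gamma_{aa}=1$ and $\Gamma_{ab}=\sqrt{\gamma_a\gamma_b}\,k(u_a,u_b)$ for $a\neq b$.

### 3.2 Summary of Main Results

| Kernel | Class sizes | Objective | Geometry of minimizers |
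|---|---|---|---|
| Any | Any | $w_{\rm TI}>0$ | Collapsed |
| Cosine | Any | TI + TC | Orthogonal head classes, tight frame for the rest |
| RBF | Any | Includes MI or TC | Collapsed, with an imbalance-free separation bound |
| RBF | Equal | MI, with or without TI | Sharp configuration, if one exists |
| RBF | Equal | Includes TC | The same, outside a compact temperature interval |

All proofs are in Appendix A.

## 4 Intra-Class Geometry

Choose one member uniformly from each class, independently. Let $Z^\circ$ be the random embedding that moves every sample to the chosen member of its class.

**Theorem 1 (Collapse Inequality).** *For every kernel and every $Z$, each of $f(C_c)$, $I_f(C_a;C_b)$ and $TC$ is at least as large at $Z$ as its expectation at $Z^\circ$. Moreover,*
$$\mathcal L(Z)\ \ge\ \mathbb E\,\mathcal L(Z^\circ)+w_{\rm TI}\sum_c\log\Big(1+\frac{v_c}{\lambda(\lambda+n_c)}\Big).\tag{2}$$
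*If $w_{\rm TI}>0$, or if the kernel never vanishes, then every class is collapsed at every global minimizer.*

**Interpretation.** LogDet measures respond to class covariance, but minimizing them does not preserve it. With the RBF kernel, even the purely inter-class term $\sum_{a<b}I_f(C_a;C_b)$ drives every class covariance to zero. When $w_{\rm TI}>0$, inequality (2) also bounds the spread of an approximate minimizer by its excess loss.

The condition $w_{\rm TI}\ge0$ cannot be dropped. Take the cosine kernel with $d>K$ and some $n_c\ge2$. That class can span a plane while all classes remain mutually orthogonal, so that MI and TC vanish. If $w_{\rm TI}<0$, this beats every collapsed embedding.

## 5 Inter-Class Geometry

### 5.1 The Cosine Kernel and Tight Frames

Order the classes so that $n_1\ge\dots\ge n_K$, and put $n_c=0$ for $c>K$. Define
$$\theta_j=\frac1{d-j}\sum_{c>j}n_c,$$
and let $h$ be the least $j\in\{0,\dots,d-1\}$ with $n_{j+1}\le\theta_j$. A *second-order critical point* is an embedding at which the gradient on the product of spheres vanishes and the Hessian is positive semidefinite.

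**Theorem 2 (Minimizers and Landscape).** *Use the cosine kernel with $w_{\rm TI}>0$. Every class is collapsed at every second-order critical point of $\mathcal L$. If also $w_{\rm MI}=0$ and $w_{\rm TC}>0$, the following are equivalent.*

1. *$Z$ is a second-order critical point.*
2. *$Z$ is a global minimizer.*
3. *All classes are collapsed, $u_1,\dots,u_h$ are orthonormal, and*
$$\sum_{c>h}n_cu_cu_c^T=\theta_h\Big(I-\sum_{c\le h}u_cu_c^T\Big).$$

**Interpretation.** Each sufficiently frequent class receives a private dimension, and the others share the remaining dimensions evenly. This geometry depends on neither the ridge nor the two positive weights. For $K\le d$, all prototypes are orthogonal, whatever the imbalance. The signs of the embeddings are free, so class centroids can vanish at a global optimum.

For one vector per class, the geometry in item 3 is due to Viswanath and Anantharam [14], and local-to-global results appear in frame theory [15, 16, 17]. The new step is that second-order criticality forces each class to reduce to one vector.

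### 5.2 The RBF Kernel and Class Imbalance

Let $t^*$ be the smallest possible value of $\max_{a\ne b}\langle u_a,u_b\rangle$ over $K$ points of $\mathbb S^{d-1}$.

**Theorem 3 (Imbalance-Free Separation).** *Use the RBF kernel with $w_{\rm MI}+w_{\rm TC}>0$. For all class sizes, the prototypes of every global minimizer satisfy*
$$\max_{a\ne b}\langle u_a,u_b\rangle\le t^*+\tau\log\big(2K(1+\lambda)\big).$$

**Interpretation.** Class sizes enter (1) only through the numbers $\gamma_c$, which lie in $[1/(1+\lambda),1)$. Once the right side of the bound is below one, no imbalance can make two classes merge.

### 5.3 The RBF Kernel and Sharp Configurations

For $u\in(\mathbb S^{d-1})^K$, write $S(u)=[k_\tau(\langle u_a,u_b\rangle)]_{a,b}$. When all classes have size $n$, minimizing $TC$ amounts to maximizing $\det\big((\lambda/n)I+S(u)\big)$. Our main theorem addresses this problem.

**Theorem 4 (Determinantal Optimality).** *Let $X\subset\mathbb S^{d-1}$ be a sharp configuration of $K$ points with inner products $\alpha_1<\dots<\alpha_m$. Let $1-\delta$ be the least eigenvalue of $S(X)$. There is a finite $\tau_X$, depending only on $X$, with the following property. Suppose that $\lambda\ge0$ and $\tau>0$ satisfy at least one of these conditions:*

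- *(a) $(3K+1)\delta\le1+\lambda$. This holds for every $\lambda\geq0$ if $\tau\le\dfrac{1-\alpha_m}{2\log(2K)}$.*
- *(b) $\tau\ge\tau_X$.*
- *(c) $m=1$.*

*Then every $u\in(\mathbb S^{d-1})^K$ satisfies*
$$\det\big(\lambda I+S(u)\big)\le\det\big(\lambda I+S(X)\big).$$
*Equality holds exactly when $\langle u_a,u_b\rangle\in\{\alpha_1,\dots,\alpha_m\}$ for all $a\ne b$, in which case $u$ is also a $(2m-1)$-design. In cases (b) and (c), the spectrum of $S(u)$ majorizes that of $S(X)$.*

The proof splits the kernel matrix into a multiple of the identity, a low-degree polynomial part, and a remainder that vanishes at $X$. This interpolation idea comes from the linear programming method [19, 20]. We then show that the remainder pairs nonnegatively with a whole sequence of reproducing-kernel matrices. The first of these inequalities is the usual pair-energy bound. The others control the rest of the spectrum.

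**Corollary 5 (Exact Minimizers with Many Classes).** *Let $X$ be as above, and use the RBF kernel with $K$ classes of size $n$ and $w_{\rm MI}+w_{\rm TC}>0$. If $w_{\rm TC}>0$, assume one of (a)–(c), with $\lambda/n$ in place of $\lambda$. Then the global minimizers of $\mathcal L$ are exactly the collapsed embeddings whose prototypes have all their mutual inner products in $\{\alpha_1,\dots,\alpha_m\}$.*

For each example listed in Section 2.3, these prototypes form an isometric copy of $X$ [19, 21].

**Proposition 6 (MI and TC Can Disagree).** *Use the RBF kernel with $d=4$ and 120 classes of size $n$. Collapsing onto the 600-cell minimizes $\sum_{a<b}I_f(C_a;C_b)$ for all $\tau$ and $\lambda$. For every sufficiently large $\tau$, it fails to minimize $TC$ once $\lambda/n$ is small enough.*

**Interpretation.** Pairwise Mutual Information becomes a pair energy after collapse, while Total Correlation does not. They select the same geometry in the cases of Corollary 5, and different geometries in Proposition 6.

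## 6 Worked Examples

The following values are computed in closed form. We report no training experiments.

### 6.1 Explicit Temperatures

The least eigenvalue of $S(X)$ is the error at $t=1$ of the polynomial that interpolates $k_\tau$ at $\alpha_1,\dots,\alpha_m$ (Appendix A.4, Step 3). When $\alpha_1,\dots,\alpha_m,1$ are equally spaced, this error is a finite difference. Condition (a) then gives the following ranges, valid for every ridge.

| Configuration | Dimension | Classes | Least eigenvalue | Sufficient condition |
|---|---|---|---|---|
| Cross-polytope | $d$ | $2d$ | $(1-e^{-1/\tau})^2$ | $\tau\le1/\log(12d+2)$ |
| $E_8$ roots | $8$ | $240$ | $(1-e^{-1/(2\tau)})^4$ | $\tau\le1/16$ |

For example, 256 balanced classes in dimension 128 at $\tau=0.1$ have the cross-polytope as their unique optimal geometry.

### 6.2 A Long-Tailed Example

Take the class sizes $(1000,300,50)$ used in [1] and apply Theorem 2. For $d\ge3$, the prototypes are orthogonal. For $d=2$ we have $h=1$, so the head class takes one axis and the other two classes merge on the second. With the RBF kernel at low temperature, Theorem 3 rules out this merger.

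## 7 Conclusion

LogDet information objectives collapse each class and then solve a coding problem for the prototypes. The solution is a weighted frame for the cosine kernel. For the RBF kernel and balanced classes, it is a sharp configuration in the cases of Corollary 5.

Three limitations remain. First, we have not proved Theorem 4 at intermediate temperatures when $m\ge2$ and the ridge is small, although we conjecture that it holds there. Second, the landscape result is specific to the cosine kernel.

Third, the normalized Total Correlation loss of [2] subtracts $f(V)$ once per class, which puts it outside our range of weights. Theorem 2 still gives its cosine-kernel minimizers when $n_1\le|V|/d$. In that case the configurations in item 3 are exactly those that simultaneously minimize every $f(C_c)$ and maximize $f(V)$.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Theorem 1

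Choose unit vectors $\phi_i\in\mathbb R^{|V|}$ with $\langle\phi_i,\phi_j\rangle=k(z_i,z_j)$, and put $M_c=\sum_{i\in C_c}\phi_i\phi_i^T$. The value of $f$ on a union of classes is $\log\det(I+\lambda^{-1}\sum M_c)$, where the sum is over those classes.

As functions of one matrix $M_c$, both $TC$ and $I_f(C_c;C_b)$ therefore have the form $H_B(M_c)+\text{const}$, where
$$H_B(M)=\log\det(\lambda I+M)-\log\det(\lambda I+M+B),\qquad B\succeq0.$$
This function is concave in $M\succeq0$, as is known from [13]. We need the equality case, so we compute. Put $P=(\lambda I+M)^{-1}$ and $P'=(\lambda I+M+B)^{-1}\preceq P$. The second derivative in a symmetric direction $Y$ is
$$-\operatorname{tr}(PYPY)+\operatorname{tr}(P'YP'Y)=-\operatorname{tr}\big((P-P')\,Y(P+P')Y\big)\le0.\tag{3}$$
It vanishes only if $(P-P')Y=0$. Since $P-P'=P'BP$, this means $BPY=0$.

The matrix $M_c$ is the average of the matrices $n_c\phi_j\phi_j^T$ over $j\in C_c$. These are its possible values after collapse. Jensen's inequality, applied to one class at a time, proves the claims for $I_f$ and $TC$.

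For $f(C_c)$, expansion in principal minors gives
$$\det(I+S_{C_c}/\lambda)\ge1+\frac{n_c}\lambda+\frac{v_c}{\lambda^2}.$$
A collapsed class has determinant $1+n_c/\lambda$. This proves (2), and hence collapse when $w_{\rm TI}>0$.

Finally, suppose that the kernel never vanishes and that $v_c>0$. Apply Jensen's inequality to class $c$ first. If equality holds for $H_B$, then $H_B$ is affine on each segment from $M_c$ to $n_c\phi_j\phi_j^T$. By (3) at $M=M_c$,
$$BP(\phi_i\phi_i^T-\phi_j\phi_j^T)=0\qquad(i,j\in C_c).$$
Every $\phi_i$ in the class has a partner $\phi_j\ne\pm\phi_i$, and the range of the bracket then contains $\phi_i$. So $BP$ vanishes on the span of the class. Since $P$ maps this span onto itself, $B$ vanishes on it too.

But $\phi_i^TB\phi_i$ is a nonempty sum of squared kernel values, so it is positive. Hence the inequalities for $TC$ and $I_f(C_c;C_b)$ are strict, and $Z$ is not a minimizer. ∎

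### A.2 Proof of Theorem 2

Here we take $\phi_i=z_i\in\mathbb R^d$.

**Collapse.** Fix a class $c$. By (3) and $w_{\rm TI}>0$, the loss has a negative definite Hessian $\mathcal H$ as a function of $M_c$. Let $G_c$ be its gradient with respect to $M_c$.

Move one point $z_i$ of the class to $z_i\cos\varepsilon+y\sin\varepsilon$, where $y\perp z_i$ is a unit vector. The first derivative of the loss is $2y^TG_cz_i$. At a critical point, therefore, $G_cz_i=\eta_iz_i$ for some $\eta_i$. The second derivative is
$$2(y^TG_cy-\eta_i)+\mathcal H[Y,Y],\qquad Y=z_iy^T+yz_i^T\ne0.$$

Choose $i\in C_c$ with the largest $\eta_i$. The class consists of eigenvectors of $G_c$ with eigenvalues at most $\eta_i$, so $y^TG_cy\le\eta_i$ for every unit $y$ in its span. If this span has dimension at least two, we can choose such a $y$ orthogonal to $z_i$, and the second derivative is negative. So every class is collapsed at a second-order critical point.

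**Item 1 implies item 3.** Let $w_{\rm MI}=0$ and $M=\sum_cn_cu_cu_c^T$. Each $u_c$ is an eigenvector of $M_c$ and of
$$G_c=(w_{\rm TI}+w_{\rm TC})(\lambda I+M_c)^{-1}-w_{\rm TC}(\lambda I+M)^{-1}.$$
Hence it is an eigenvector of $M$. For every eigenvalue $\theta'$ of $M$, it follows that the sum of $n_cu_cu_c^T$ over the prototypes in that eigenspace is $\theta'$ times the projection onto it.

Let $\theta$ be the least eigenvalue of $M$, with unit eigenvector $e$, and let $\theta'>\theta$ be another eigenvalue. Suppose that the prototypes in the $\theta'$-eigenspace satisfy a nontrivial relation $\sum n_cx_cu_c=0$. Following the perturbation of [15], move their classes by
$$u_c\mapsto u_c\cos(\varepsilon x_c)+e\sin(\varepsilon x_c).$$
Then $TI$ is unchanged, and $M$ is unchanged to first order. The second derivative of the loss is
$$-2w_{\rm TC}\sum_cn_cx_c^2\Big(\frac1{\lambda+\theta}-\frac1{\lambda+\theta'}\Big)<0,$$
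a contradiction.

These prototypes thus form a basis of their eigenspace. In orthonormal coordinates, the square matrix $U$ with columns $\sqrt{n_c}\,u_c$ satisfies $UU^T=\theta'I$, and therefore $U^TU=\theta'I$. So they are orthonormal and have $n_c=\theta'$. Every prototype in the $\theta$-eigenspace has $n_c\le\theta$.

Let $h'\le d-1$ be the number of classes with $n_c>\theta$. Taking traces gives $\theta=\theta_{h'}\ge n_{h'+1}$. For $j<h'$, the number $\theta_j$ is the average of $n_{j+1},\dots,n_{h'}$ and $d-h'$ copies of $\theta$, so $\theta_j<n_{j+1}$. Hence $h'=h$, which is item 3.

**The remaining implications.** Item 2 implies item 1. A global minimizer exists by compactness, and it satisfies item 3. Item 3 determines the spectra of $M$ and of every $M_c$, so all embeddings satisfying it have the same loss. Thus item 3 implies item 2. ∎

### A.3 Proof of Theorem 3

Minimizers are collapsed by Theorem 1. Put $\kappa=e^{(t^*-1)/\tau}$. The claim is trivial if $2K\kappa\ge1$, so assume $K\kappa<1/2$.

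Consider prototypes attaining $t^*$. The matrix $\Gamma-I$ in (1) has trace zero and Frobenius norm at most $K\kappa$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, we get $TC\le K^2\kappa^2$. Each pairwise term is at most $2\kappa^2$, so their sum is also at most $K^2\kappa^2$.

For any collapsed embedding and any $a\ne b$, Fischer's inequality and (1) give
$$TC\ge I_f(C_a;C_b)\ge\gamma_a\gamma_b\,k(u_a,u_b)^2.$$
The pairwise sum obeys the same lower bound, and $TI$ is constant on collapsed embeddings. A minimizer therefore has $k(u_a,u_b)\le K(1+\lambda)\kappa$. Taking logarithms proves the claim. ∎

### A.4 Proof of Theorem 4

Write $t_{ab}=\langle u_a,u_b\rangle$ and $F[u]=[F(t_{ab})]_{a,b}$. Let $Q_j$ be the Gegenbauer polynomial normalized by
$$Q_j(\langle x,y\rangle)=\sum_YY(x)Y(y),$$
where $Y$ runs over a real basis of the spherical harmonics of degree $j$, orthonormal for the uniform probability measure. Put $d_j=Q_j(1)$, and expand polynomials as $F=\sum_j\widehat F_jQ_j$. We use three standard facts [19, 20].

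- **(G1)** The matrix $E_j=Q_j[u]/K$ is positive semidefinite, with trace $d_j$ and rank at most $d_j$. The moments $\mu_j=\sum_{a,b}Q_j(t_{ab})$ are nonnegative, and $u$ is an $s$-design exactly when $\mu_1=\dots=\mu_s=0$.
- **(G2)** The product $Q_iQ_j$ has nonnegative coefficients. Those of degrees $i+j$ and $|i-j|$ are positive. Its coefficient of $Q_0$ is $d_j\mathbf 1_{i=j}$.
- **(G3)** We have $\widehat{(tF)}_j=p_j\widehat F_{j+1}+(1-p_j)\widehat F_{j-1}$, where $p_0=1$ and $p_j=\frac{j+d-2}{2j+d-2}\in(0,1)$ for $j\ge1$.

Define
$$D_j=\sum_{i\le j}Q_i,\qquad r_j=D_j(1),\qquad P_j=\frac{D_j[u]}K,$$
$$q(t)=\prod_{i=1}^m(t-\alpha_i),\qquad\chi=\Big(\sum_{a\ne b}q(t_{ab})^2\Big)^{1/2}.$$
The equality condition in the theorem is $\chi=0$.

#### Step 1: Division by $q$ preserves a cone

For $j\le m-1$, average $(qQ_j)(\langle x,\cdot\rangle)$ over $X$, with $x\in X$ fixed. The design property gives $\widehat q_j=q(1)/K$. Since $q$ is monic,
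$$q=\frac{q(1)}KD_{m-1}+\widehat q_mQ_m,\qquad q(1)>0,\quad\widehat q_m>0.\tag{4}$$
By (G3), with $D_{-1}=0$,
$$(1+t)D_j=p_jD_{j-1}+(1-p_j+p_{j+1})D_j+(1-p_{j+1})D_{j+1}.$$
Let $\mathbf D=(D_0,\dots,D_{m-1})^T$, and let $\mathbf e$ be the last coordinate vector. Eliminating $D_m$ through (4) gives
$$(1+t)\mathbf D=J\mathbf D+c_0\,q\,\mathbf e,$$
where $c_0>0$ and $J$ is tridiagonal with positive entries next to the diagonal.

Evaluating at $t=\alpha_i$ shows that the $m$ eigenvalues of $J$ are $1+\alpha_i\ge0$. A diagonal similarity makes $J$ symmetric, and hence positive semidefinite. Its diagonal entries are therefore nonnegative. They are positive when $m\ge2$, because every row then has a nonzero off-diagonal entry. Iteration gives
$$(1+t)^n\mathbf D=J^n\mathbf D+c_0\,q\sum_{l=0}^{n-1}(1+t)^{n-1-l}J^l\mathbf e.\tag{5}$$

Call an entire function *admissible* if its expansion in powers of $1+t$ has nonnegative coefficients. Let $\mathcal C$ be the cone of nonnegative combinations of $D_0,\dots,D_{m-1}$. Summing (5), and then applying the result a second time, shows that every admissible $F$ satisfies
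$$F=g+q\rho,\qquad D_j\rho=g_j+q\rho_j\quad(0\le j\le m-1),\tag{6}$$
with $g,g_j\in\mathcal C$ and $\rho,\rho_j$ admissible.

The kernel
$$k_\tau=e^{-2/\tau}\sum_{n\ge0}\frac{(1+t)^n}{\tau^nn!}$$
has all coefficients positive, and $(J^{m-1-j})_{j,m-1}>0$. For $F=k_\tau$, all coefficients of $\rho$ and $\rho_j$ in powers of $1+t$ are therefore positive. In particular, these functions are strictly positive on $[-1,1]$.

#### Step 2: The remainder inequalities

For every polynomial $p$ of degree at most $m-1$,
$$\sum_{a\ne b}(qp)(t_{ab})=\sum_{l=1}^{2m-1}\widehat{(qp)}_l\,\mu_l.\tag{7}$$
Indeed, the two sides differ by a constant independent of $u$, and both vanish at $X$. If $p\in\mathcal C$, the right side is nonnegative by (4) and (G2).

For admissible $F$, let $R$ have zero diagonal and off-diagonal entries $(q\rho)(t_{ab})$. By (6),
$$F[u]=q(1)\rho(1)\,I+\sum_{j=0}^{m-1}b_jE_j+R,\qquad b_0\ge\dots\ge b_{m-1}\ge0,\tag{8}$$
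where $b_j=K\widehat g_j$. Since $D_jq\rho=qg_j+q^2\rho_j$, identity (7) gives
$$\operatorname{tr}(P_jR)\ \ge\ \frac1K\sum_{a\ne b}q(t_{ab})^2\rho_j(t_{ab})\ \ge\ 0\qquad(0\le j\le m-1).\tag{9}$$

#### Step 3: The spectrum when $\chi=0$

Suppose that $\chi=0$, as is the case for $u=X$. Take $p=D_{m-1}$ in (7). All coefficients of $qp$ up to degree $2m-1$ are positive, so $u$ is a $(2m-1)$-design. Consequently $E_0,\dots,E_{m-1}$ are mutually orthogonal projections of ranks $d_j$. Also $R=0$.

Apply (8) to $F=k_\tau$ and put $\sigma_0=q(1)\rho(1)=1-g(1)>0$. The eigenvalues of $S(u)$ are $\sigma_0+b_j$ with multiplicity $d_j$, and $\sigma_0$ with multiplicity $K-r_{m-1}$.

The last multiplicity is positive. Otherwise $P_{m-1}=I$, and (4) together with $q[u]=q(1)I$ would give $Q_m[u]=0$, which is impossible. Thus $\sigma_0=1-\delta$, and taking traces gives
$$\sum_jb_jd_j=K\delta.\tag{10}$$

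In particular, $\chi=0$ implies equality in the theorem. It remains to prove strict inequality when $\chi>0$, together with the majorization claim.

#### Step 4: Case (a)

Keep $F=k_\tau$ and put $\sigma=1+\lambda-\delta$. Let $\Psi$ be the $K\times r_{m-1}$ matrix of the basis harmonics of degree below $m$, evaluated at $u$ and divided by $\sqrt K$. Write $\Psi^T\Psi=I+\Delta$. By (G1), the diagonal block of $\Delta$ belonging to each degree has trace zero.

Let $B$ be diagonal, with entry $b_j/\sigma$ in degree $j$, and put $W=B(I+B)^{-1}$. By (10), condition (a) says that $\operatorname{tr}B\le1/3$. Define
$$A=\frac{\lambda I+S(u)}\sigma=I+\Psi B\Psi^T+\frac R\sigma,\qquad T=I-\Psi W\Psi^T.$$
Since $\operatorname{tr}(\Psi W\Psi^T)=\operatorname{tr}W<1$, the matrix $T$ is positive definite. Hence
$$\log\det A\le\operatorname{tr}(TA)-K-\log\det T.$$

Using $B-W-WB=0$ and the vanishing block traces of $\Delta$, we find
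$$\operatorname{tr}(TA)-K=-\operatorname{tr}(W\Delta B\Delta)-\sigma^{-1}\operatorname{tr}(\Psi W\Psi^TR).$$
Also,
$$\det T=\det\big(I-W(I+\Delta)\big)=\frac{\det(I-B\Delta)}{\det(I+B)}.$$

Put $Y=B^{1/2}\Delta B^{1/2}$. Its trace is zero. Its eigenvalues are at most $1/3$, because $Y\preceq B^{1/2}(I+\Delta)B^{1/2}$ and the latter matrix is positive semidefinite with trace $\operatorname{tr}B$. For $y\le1/3$,
$$-\log(1-y)-y=y^2\int_0^1\frac{s\,ds}{1-sy}\le\frac34y^2.$$
Since $W_{ii}\ge\frac34B_{ii}$, it follows that
$$-\log\det(I-B\Delta)\le\tfrac34\operatorname{tr}Y^2=\tfrac34\sum_{i,l}B_{ii}B_{ll}\Delta_{il}^2\le\operatorname{tr}(W\Delta B\Delta).$$
Combining these estimates gives
$$\log\det A\le\log\det(I+B)-\sigma^{-1}\operatorname{tr}(\Psi W\Psi^TR).\tag{11}$$

By Step 3, $\det(I+B)$ is the value of $\det A$ at $X$. The entries of $W$ are nonincreasing in the degree. They are not all zero, since $g(\alpha_1)=k_\tau(\alpha_1)>0$. So $\Psi W\Psi^T$ is a nonzero nonnegative combination of the $P_j$. By (9), the last trace in (11) is positive when $\chi>0$. This proves case (a).

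Finally, a row-sum bound gives $\delta\le Ke^{-(1-\alpha_m)/\tau}$. In the stated temperature range this is at most $1/(4K)$, which implies (a).

#### Step 5: Cases (b) and (c)

Fix $0\le j\le m-1$. In this step, positive constants $c$ and $C$ depend only on $X$.

Choose an orthogonal projection $\Pi$ of rank $r_j$ whose range contains that of $P_j$. Let $\Pi^*=D_j[X]/K$, which is a projection by Step 3. Define the linear functional
$$\Lambda_j(F)=\operatorname{tr}(\Pi F[u])-\operatorname{tr}(\Pi^*F[X]),$$
and put $\epsilon_j=\|P_j-\Pi\|_{\rm F}$. Expanding $D_j^2$ by (G2) gives
$$\epsilon_j^2=\operatorname{tr}P_j^2-r_j\le C\sum_{l=1}^{2j}\mu_l.\tag{12}$$

*Low powers.* For $l\le j$, both traces in $\Lambda_j(Q_l)$ equal $Kd_l$. For $j<l\le2m-1-j$, the first trace is nonnegative and the second vanishes by the design property. Thus $\Lambda_j(Q_l)\ge0$ for all $l\le2m-1-j$, and so
$$\Lambda_j\big((1+t)^n\big)\ge0\qquad(n\le2m-1-j).\tag{13}$$

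The exponent $n=j+1$ lies in this range. We have $\Pi\succeq P_j/r_j$, and by (G2) the product $D_jQ_{j+1}$ has positive coefficients in all degrees $1,\dots,2j+1$. With (12), this gives
$$\Lambda_j\big((1+t)^{j+1}\big)\ge c\,\epsilon_j^2.\tag{14}$$

*High powers.* For any admissible $F$, (8) gives $\Lambda_j(F)=\Lambda_j(g)+\operatorname{tr}(\Pi R)$, and $\Lambda_j(g)\ge0$ as above. By (9) and Cauchy–Schwarz,
$$\Lambda_j(F)\ge\frac{\chi^2}K\min_{[-1,1]}\rho_j-\epsilon_j\,\chi\max_{[-1,1]}\rho.\tag{15}$$
Since $\epsilon_0=0$, this already proves, for every $m$ and every $\tau$, that
$$\Lambda_0(k_\tau)\ge0,\quad\text{with strict inequality if }\chi>0.\tag{16}$$

Now let $m\ge2$ and $F=(1+t)^n$ with $n\ge2m-j$. By (5), $\rho\le C^n$ on $[-1,1]$. Moreover, $\rho$ is admissible with leading term $(1+t)^{n-m}$. Applying (5) to that term gives
$$\rho_j\ge c_0\,(J^{n-m-1})_{j,m-1}\ge C^{-n}.$$
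The last inequality holds because $n-m-1\ge m-1-j$ and all three diagonals of $J$ are positive. After enlarging $C$, (15) yields
$$\Lambda_j\big((1+t)^n\big)\ge C^{-n}\chi^2-C^n\epsilon_j\chi\ge\tfrac12C^{-n}\chi^2-C^{3n}\epsilon_j^2.\tag{17}$$

*Summation.* Sum (13), (14) and (17) with weights $\tau^{-n}/n!$. The coefficient of $\epsilon_j^2$ is at least
$$\frac{c\,\tau^{-j-1}}{(j+1)!}-\sum_{n\ge2m-j}\frac{C^{3n}\tau^{-n}}{n!}.$$
Since $2m-j\ge j+2$, there is a $\tau_X$ such that this is nonnegative for all $j\le m-1$ and all $\tau\ge\tau_X$.

Together with (16), this shows that in cases (b) and (c) we have $\Lambda_j(k_\tau)\ge0$ for all $j\le m-1$, strictly if $\chi>0$.

*Majorization.* By Step 3, $\operatorname{tr}(\Pi^*S(X))$ is the sum of the $r_j$ largest eigenvalues of $S(X)$. By Ky Fan's maximum principle, the corresponding sum for $S(u)$ is at least $\operatorname{tr}(\Pi S(u))$.

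The sum of the $i$ largest eigenvalues is a concave function of $i$. For $S(X)$, it is linear between consecutive members of $0,r_0,\dots,r_{m-1},K$. Both matrices have trace $K$. Hence the spectrum of $S(u)$ majorizes that of $S(X)$, and the spectra differ if $\chi>0$. Strict concavity of $x\mapsto\log(\lambda+x)$ completes the proof. ∎

### A.5 Proof of Corollary 5

By Theorem 1, we may restrict to collapsed embeddings, on which $TI$ is constant. With $\gamma=n/(n+\lambda)$, equation (1) gives
$$I_f(C_a;C_b)=\sum_{l\ge1}\frac{\gamma^{2l}}l\,k_{\tau/(2l)}(t_{ab}).$$
Since $P_0$ is the all-ones matrix divided by $K$, (16) says that the sum over pairs of each term is minimized exactly when $\chi=0$. This is the Cohn–Kumar bound.

Next, $TC=\text{const}-\log\det\big((\lambda/n)I+S(u)\big)$. Under (a), (b) or (c), Theorem 4 shows that this too is minimized exactly when $\chi=0$. ∎

### A.6 Proof of Proposition 6

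The first claim follows from Theorem 1, the expansion in Appendix A.5, and the universal optimality of the 600-cell [19].

For the second claim we use the flat-limit argument (see [22]). Let $u$ consist of distinct points, and let $h_l$ be the dimension of the space of polynomials of degree at most $l$ restricted to $u$. The positive semidefinite matrices $(1+t)^l[u]$ have nested ranges of dimensions $h_l$.

For $h_{l-1}<i\le h_l$, the $i$-th largest eigenvalue of $S(u)$ is therefore of order $\tau^{-l}$ as $\tau\to\infty$. The lower bound follows by keeping only the $l$-th term in the series for $k_\tau$. The upper bound follows by removing the earlier terms, whose sum has rank $h_{l-1}$. Hence
$$\det S(u)\asymp\tau^{-\sum_{l\ge0}(120-h_l)}.$$

Generic points maximize all the $h_l$ simultaneously. They have $h_6=120$, because polynomials of degree at most six on $\mathbb S^3$ form a space of dimension $\sum_{j=0}^6(j+1)^2=140$.

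The 600-cell consists of 60 antipodal pairs. Even functions on it span 60 dimensions, and odd polynomials of degree at most six span at most $4+16+36=56$. So it has $h_6\le116$.

A fixed generic configuration therefore has strictly larger determinant for all large $\tau$. For each such $\tau$, continuity extends this to all sufficiently small ridges $\lambda/n$. ∎
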